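# Slow deep limits and a trapping phenomenon for neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avelin and Karlsson showed that a stationary sequence of non-expansive layers $T(x)=W^T\sigma(Wx+b)$ has a deep limit $v=\lim \frac1n T_1\cdots T_nx_0$. We ask whether this limit comes with a rate when the layers are independent, drawn from a finite list, and piecewise linear. The answer depends only on the two outer slopes of $\sigma$. Unless they are $-1$ and $+1$, the vector $v$ is deterministic and the mean error is $O(n^{-1/2})$. In the remaining case, which includes the absolute value, we exhibit four layers of width two, depending on an angle, for which the mean error is
$$n^{-1/(\log\log n)^{1+o(1)}}$$
for Lebesgue almost every angle. This is slower than every power of the depth. The expected norm converges equally slowly, and no other function of the first $n$ layers predicts $v$ at a better rate.

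## 1. Introduction

In this paper we study how deep a random network must be before it is close to its deep limit. Ergodic theorems give the existence of such limits, but no speed of convergence. For general stationary layers there is none, as Birkhoff averages already show.

We therefore take the layers independent and drawn from a finite list of piecewise linear maps. One would then expect the square root law of the central limit theorem. We determine exactly for which activation functions this law always holds. For all the others, we show that even a power law is too much to ask.

### 1.1 Background

Avelin and Karlsson [AK] obtained deep limits for several classes of networks from the non-commutative ergodic theorem of [GK]. Their most explicit result concerns layers with tied weights, and is recalled as Theorem 1 below. Recent quantitative work on depth includes limit theorems for the logarithm of the norm in leaky ReLU networks [KSK] and a proof of cut-off for rounded TanH networks [Av]. We know of no earlier result on the rate in Theorem 1.

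For a single piecewise linear non-expansive map the error is $O(1/n)$, by a theorem of Kohlberg [Ko]. For randomized coordinate updates of an averaged map, the normalized iterates are studied in [PPR]. Our square root bound combines Kohlberg's theorem with the second moment argument usual in that area.

The absolute value is a natural activation for 1-Lipschitz networks because it preserves gradient norms, see [ALG]. Spectrally constrained ReLU networks approximate it on compact sets [Go, MFS], so the difference between the two that we find here is not one of expressive power.

Our example draws on two older subjects. Random compositions of the folds $x\mapsto|x-\theta|$ were studied by Abrams, Landau, Landau, Pommersheim and Zaslow [ALLPZ], who bounded their contraction by following a walk along an irrational rotation. Our upper bound uses this idea. Walks along rotations with position-dependent probabilities, and the associated quasi-invariant measures, appear in [Si, CG, ANSS]. Anomalous behavior of walks is known for Liouville rotations [DFS] and for aperiodic environments [ITR].

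### 1.2 Our contribution

We call an activation *folding* if its slopes near $-\infty$ and $+\infty$ are $-1$ and $+1$, in either order. In summary:

- For a non-folding activation, every finite i.i.d. model converges at rate $n^{-1/2}$ to a deterministic vector (Theorem 4).
- For every folding activation there is an explicit family of models with four layers that converges at rate $n^{-1/(\log\log n)^{1+o(1)}}$. This holds for almost every value of an angle parameter and at all large depths (Theorem 5, our main result).
- Other parameters in the same family give a power law, or defeat any prescribed rate (Theorem 6).

## 2. The dynamics of tied layers

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. Activation functions and $|\cdot|$ act on each coordinate. The layers are
$$T(x)=W^T\sigma(Wx+b),\qquad \|W\|\le 1, \tag{1}$$
with $\sigma$ 1-Lipschitz, and we put $x_n=T_1T_2\cdots T_n0$. Another input changes $x_n$ by a bounded amount.

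**Theorem 1** ([AK, Section 6.2]). *For an integrable, stationary and ergodic sequence of layers (1), $x_n/n$ converges almost surely to a vector $v$. The norm $\ell=\|v\|$ is deterministic.*

**Remark.** In [AK] the result is stated for any monotone, strictly convex norm. In that generality one must bound $W^T$ as well as $W$. Indeed, if the norm is not a multiple of the Euclidean one, there are $w\ge0$ of norm one and $f$ of dual norm one with $\|w\|\|f\|>1$. The matrix $W=wf^T$ then has operator norm one, while its ReLU layer with $b=0$ multiplies positive multiples of $f$ by $\|w\|^2\|f\|^2$. If both $W$ and $W^T$ have operator norm at most one, then $W^TW$ has spectral radius at most one, and we are back in (1).

From now on $\sigma$ is piecewise linear with finitely many pieces, and the layers are i.i.d. Positive constants $c,C$ may depend on the law of the layers and may change from line to line.

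A folding activation can be normalized without changing the class of layers. Replacing $\sigma(t)$ by $-\sigma(-t)$ amounts to replacing $(W,b)$ by $(-W,-b)$, and a shift of the argument can be absorbed in $b$. So in the folding case we assume that, for some constant $\sigma_0$,
$$\sigma(t)=|t|+\sigma_0\quad\text{for large }|t|. \tag{2}$$
The Lipschitz condition then gives $\sigma(t)\ge|t|+\sigma_0$ for all $t$.

**The four-layer model.** Fix an irrational $\alpha\in(0,1)$, a number $\lambda\ge1$, and $\tau$ with $\tau\sin\pi\alpha>6|\sigma_0|$. Let $R$ be the rotation of $\mathbb R^2$ by $-\pi\alpha/2$, and let $D=\operatorname{diag}(1,-1)$. The layers are
$$T(x)=W^T\sigma\big(W(x+\tau e_1)\big), \tag{3}$$
where $W$ is drawn as follows.

| $W$ | $I$ | $D$ | $R$ | $DR$ |
|---|---|---|---|---|
| probability | $\frac{\lambda}{2(1+\lambda)}$ | $\frac{1}{2(1+\lambda)}$ | $\frac14$ | $\frac14$ |

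The case to keep in mind is $\sigma(t)=|t|$ and $\tau=1$. Padding the matrices with zeros gives the same model in any larger width.

## 3. Framework and strategy

Far from the origin, a layer $T_i$ of the form (3) is close to the fold
$$\Phi_i(x)=W_i^T|W_ix|.$$
This map sends the plane onto a quadrant. It is non-expansive, positively homogeneous and norm preserving. Put
$$\xi_i(x)=\tau\langle e_1,x\rangle+\sigma_0\|W_ix\|_1 .$$
For all $x,u\in\mathbb R^2$ we have
$$\|T_ix-\Phi_ix\|\le C, \tag{4}$$
$$\|T_ix\|^2\le\|x\|^2+2\xi_i(x)+C, \tag{5}$$
$$\langle T_ix,\Phi_iu\rangle\ge\langle x,u\rangle+\xi_i(u). \tag{6}$$
The first two follow from (2), which gives $\sigma(t)^2\le t^2+2\sigma_0|t|+C$. For the third, the left side equals $\langle\sigma(W_i(x+\tau e_1)),|W_iu|\rangle$, and we use $\sigma\ge|\cdot|+\sigma_0$.

The folds are even, so they act on lines through the origin. Identify the line through $(\cos\pi t,\sin\pi t)$ with $t\in\mathbb T=\mathbb R/\mathbb Z$, and let $d$ be the distance on $\mathbb T$. In the order of the table, the four folds become
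$$t\mapsto d(t,0),\qquad t\mapsto-d(t,0),\qquad t\mapsto\tfrac\alpha2\pm d(t,\tfrac\alpha2).$$
Each of the first two either fixes $t$ or sends it to $A(t)=-t$. Each of the last two either fixes $t$ or sends it to $B(t)=\alpha-t$. We call the fixed points of $A$ and $B$ *creases*.

Call $t$ *regular* if $2t\notin\mathbb Z\alpha+\mathbb Z$. This excludes a countable set. For regular $t$ the points
$$z_{2j}=t+j\alpha,\qquad z_{2j+1}=-(t+j\alpha),\qquad j\in\mathbb Z, \tag{7}$$
are distinct, and none of them is a crease. The reflection $A$ exchanges $z_{2j}$ and $z_{2j+1}$, and $B$ exchanges $z_{2j+1}$ and $z_{2j+2}$. Under successive independent folds, the point $t$ therefore performs a lazy nearest-neighbor walk on the indices.

Let $s(t)=\operatorname{sign}(\sin2\pi t)$, and define
$$S_j(t)=\sum_{i=0}^{j-1}s(t+i\alpha),\qquad S_{-j}(t)=-S_j(t-j\alpha),\qquad j\ge0.$$
The walk crosses a $B$-edge with probability $1/4$ in either direction. It crosses an $A$-edge from $z$ with probability $1/(2+2\lambda)$ if $s(z)=1$, and $\lambda/(2+2\lambda)$ if $s(z)=-1$. Hence it is reversible with respect to the weights
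$$w_{2j}=\lambda^{-S_j(t)},\qquad w_{2j+1}=w_{2j+2}. \tag{8}$$

Our strategy has three steps.

1. Show that the potential $S_j$ has barriers of height about $\log q\log\log q$ within distance $q$.
2. Deduce that for $\lambda>1$ the direction of the signal stays on $O(q)$ sites for a time larger than any power of $q$.
3. Show that during this time the folds retain information about their input at a scale $q^{-C}$, which prevents faster convergence.

## 4. Ergodic sums

Write $\alpha=[0;a_1,a_2,\dots]$, with convergents $p_k/q_k$ and $q_0=1$. Put $\eta_k=|q_k\alpha-p_k|$ and
$$\Sigma_k=\sum_{0\le i<k}a_{i+1},\qquad \Sigma_k^{\rm odd}=\sum_{0\le i<k,\ q_i\text{ odd}}a_{i+1}.$$
We use the following classical facts, see [Kh, He].

**(a)** We have $1/(2q_{k+1})<\eta_k<1/q_{k+1}$, as well as $\eta_k\ge2\eta_{k+2}$ and $q_k\ge2^{(k-1)/2}$.

**(b)** Any $q_k$ consecutive points of an orbit of the rotation by $\alpha$ cut $\mathbb T$ into arcs of length strictly between $1/(2q_k)$ and $2/q_k$.

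**(c)** The Denjoy–Koksma inequality gives $|S_{q_k}|\le\operatorname{Var}(s)=4$. Every $0\le j<q_k$ can be written $\sum_{i<k}b_iq_i$ with integers $0\le b_i\le a_{i+1}$. Hence $|S_j|\le4\Sigma_k$ for $|j|\le q_k$ and $k\geq 1$.

By (b), an arc of length $1/q_k$ contains at most two of $q_k$ consecutive orbit points. Since $s$ has two discontinuities,
$$|S_j(t)-S_j(t')|\le8\qquad\text{if }0\le j\le q_k\text{ and }d(t,t')\le1/q_k. \tag{9}$$

We need a converse to (c), of a kind familiar in discrepancy theory. Let
$$M_k=\max_{0\le j\le q_k}\ \max_{t\in\mathbb T}S_j(t).$$

**Lemma 2.** *We have $M_k\ge\frac14\Sigma_k^{\rm odd}-9k$.*

*Proof.* The sequence $M_k$ is non-negative and non-decreasing. So it suffices to prove that $M_{k+1}\ge M_k+a_{k+1}/4-9$ when $q=q_k$ is odd.

Consider the grid $\Gamma=\frac1{4q}+\frac1q\mathbb Z$ in $\mathbb T$. Its points are at distance at least $1/(4q)$ from $0$ and $1/2$. Exactly $(q+1)/2$ of them lie in $(0,1/2)$, so the sum of $s$ over $\Gamma$ is $1$.

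Let $h=\lfloor a_{k+1}/4\rfloor$. For $0\le i<hq$ we have $|i\alpha-ip_k/q|<1/(4q)$. It follows that $S_{hq}=h$ on $\Gamma$.

Choose $j$ and $t$ attaining $M_k$, and move $t$ by at most $1/q$ so that $t+j\alpha\in\Gamma$. By (9),
$$S_{j+hq}(t)=S_j(t)+h\ge M_k-8+h.$$
Finally, $j+hq\le(h+1)q\le q_{k+1}$. ∎

**Lemma 3.** *For almost every $\alpha$, every $\varepsilon>0$ and all large $k$,*
$$\log q_k\le Ck,\qquad \Sigma_k\le k(\log k)^{1+\varepsilon},\qquad M_k\ge\tfrac1{40}k\log k .$$

*Proof.* The first bound is Khinchin's [Kh]. Diamond and Vaaler [DV] proved that $\Sigma_k-\max_{i\le k}a_i\sim k\log k/\log2$ almost everywhere. The Borel–Bernstein theorem gives $a_k=o(k(\log k)^{1+\varepsilon})$ almost everywhere. Together these prove the second bound.

For the third, take $\alpha$ uniformly distributed. Given $a_1,\dots,a_i$, the probability that $a_{i+1}\ge m$ is $(q_i+q_{i-1})/(mq_i+q_{i-1})\ge1/m$. Thus for $0<\theta<1$,
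$$\mathbb E[1-e^{-\theta a_{i+1}}\mid a_1,\dots,a_i]\ge(e^\theta-1)\sum_{m\ge1}\frac{e^{-\theta m}}m\ge\theta\log\frac1\theta .$$

Let $N_k$ count the indices $0\le i<k$ with $q_i$ odd. Consecutive denominators are coprime and $q_0=1$, so $N_k\ge k/2$. The parity of $q_i$ is determined by $a_1,\dots,a_i$, and so
$$\mathbb E\exp\big(-\theta\Sigma_k^{\rm odd}+N_k\theta\log(1/\theta)\big)\le1 .$$
With $\theta=k^{-1/2}$, Markov's inequality gives
$$\mathbb P\big(\Sigma_k^{\rm odd}\le\tfrac18k\log k\big)\le\exp\big(-\tfrac18\sqrt k\log k\big).$$
The Borel–Cantelli lemma and Lemma 2 finish the proof. ∎

## 5. Main results

### 5.1 Non-folding case

We begin with the activations for which Theorem 1 can be improved. They include all monotone ones, in particular ReLU and leaky ReLU.

**Theorem 4.** *Let $\sigma$ be non-folding, and let the layers (1) be i.i.d. with finitely many values, in any width. Then $v$ is deterministic, equals the deep limit of the mean layer $\bar T=\mathbb ET_1$, and*
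$$\mathbb E\|x_n-nv\|^2\le Cn .$$

*Proof.* Since $\sigma$ is non-folding, there are $\epsilon\in\{-1,1\}$ and $\gamma\in[0,1)$ such that both outer slopes of $\epsilon\sigma$ are at least $-\gamma$. For $t>t'$ put $e=t-t'$ and $f=\epsilon(\sigma(t)-\sigma(t'))$. Then $|f|\le e$ and $f\ge-\gamma e-C$. Hence $e+f\ge\frac{1-\gamma}2(e-f)-C$, and multiplying by $e-f\ge0$ gives
$$e^2-f^2\ge c(e-f)^2-C. \tag{10}$$

Now consider the vectors $z=x-y$, $e=Wz$ and $f=\epsilon(\sigma(Wx+b)-\sigma(Wy+b))$. Since $\|W\|\le1$,
$$\|z\|^2-\|e\|^2\ge\|z-W^Te\|^2,\qquad \|z-W^Tf\|\le\|z-W^Te\|+\|e-f\|.$$
Also $Tx-Ty=\epsilon W^Tf$ has norm at most $\|f\|$. Summing (10) over the coordinates, we obtain
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|Tx-Ty-\epsilon(x-y)\|^2+C. \tag{11}$$

Kohlberg's theorem [Ko] states that a piecewise linear non-expansive map of $\mathbb R^N$ has an invariant half-line. Applied to $\bar T$, it gives vectors $x^*,\bar v$ with
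$$\bar T(x^*+t\bar v)=x^*+(t+1)\bar v\qquad\text{for all }t\ge0 .$$
The vectors $T_i(x^*+t\bar v)-T_ix^*$ have mean $t\bar v$ and norm at most $t\|\bar v\|$, so they all equal $t\bar v$. The variables $\Delta_i=T_ix^*-x^*-\bar v$ are bounded and have mean zero.

Put $y_n=T_n\cdots T_10-x^*-n\bar v$. By (11),
$$y_{n+1}=\epsilon y_n+\rho_n+\Delta_{n+1},\qquad\text{where}\qquad \|\epsilon y_n+\rho_n\|^2\le\|y_n\|^2-c\|\rho_n\|^2+C.$$
Expand $\|y_{n+1}\|^2$. The term $\langle y_n,\Delta_{n+1}\rangle$ has mean zero by independence, and $2\|\rho_n\|\|\Delta_{n+1}\|-c\|\rho_n\|^2\le C$. Thus $\mathbb E\|y_{n+1}\|^2\le\mathbb E\|y_n\|^2+C$. Since $T_n\cdots T_10$ has the same law as $x_n$, the theorem follows with $v=\bar v$. ∎

The bound is attained by the ReLU layers $T(x)=\max\{x\pm1,0\}$ with a fair sign. There $x_n$ is the running maximum of a simple random walk.

### 5.2 Folding case

We measure convergence in three ways:
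$$e_n=\mathbb E\Big\|\frac{x_n}n-v\Big\|,\qquad g_n=\frac{\mathbb E\|x_n\|}n-\ell,\qquad e_n^*=\inf_Y\mathbb E\|Y-v\| .$$
The infimum is over all functions $Y$ of $T_1,\dots,T_n$. Thus $g_n$ is the error in the subadditive limit, and $e_n^*$ is the error of the best predictor of $v$. Both are at most $e_n$.

**Theorem 5.** *For Lebesgue almost every $\alpha\in(0,1)$ the following holds. Consider the four-layer model with any folding activation and any $\lambda>1$. There is a constant $C$ such that, for every $\varepsilon>0$ and all large $n$,*
$$n^{-C/\log\log n}\ \le\ \min\{g_n,e_n^*\}\ \le\ e_n\ \le\ n^{-1/(\log\log n)^{1+\varepsilon}} .$$
*Moreover, $\|Y_n-v\|\ge n^{-C/\log\log n}$ with probability tending to one, for every sequence of functions $Y_n$ of $T_1,\dots,T_n$.*

The proof is in Appendix A. In terms of depth, mean accuracy $\delta$ requires
$$(1/\delta)^{(\log\log(1/\delta))^{1+o(1)}}$$
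layers, against $O(\delta^{-2})$ in Theorem 4. The bound on $e_n^*$ also shows that $v$ can be truly random for i.i.d. layers.

### 5.3 Other parameters

Both the bias $\lambda>1$ and the exceptional set of angles are needed in Theorem 5.

**Theorem 6.** *Consider the four-layer model with $\sigma(t)=|t|$ and $\tau=1$.*

1. *If $\lambda=1$ and $\alpha$ is not a Liouville number, then $e_n\le Cn^{-c}$. The same holds for every $\lambda\geq 1$ if $\alpha$ has bounded partial quotients.*
2. *Let $\lambda=1$, and let $\varepsilon_n$ be any positive sequence tending to zero. Then $\limsup e_n^*/\varepsilon_n=\infty$ for a residual set of $\alpha$.*

So for almost every angle, an arbitrarily small change of the uniform probabilities destroys the power law.

## 6. Conclusion and outlook

For finite i.i.d. models with a piecewise linear activation, the deep limit theorem admits a general power rate exactly when the activation is non-folding. The rate is then $n^{-1/2}$. In the folding case, independence, orthogonal weights and a typical angle do not suffice.

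Our bounds are asymptotic, and we make no claim about the depths used in practice. The example also relies on having only two pairs of crease lines, which makes the walk (7) one-dimensional. We do not know what happens for three or more pairs in general position, or whether the rate can be slower than every power when all parameters of the layers are rational.

## Appendix A. Random folds: proofs of Theorems 5 and 6

### A.1 Contraction of directions

Let $\mathbb S$ be the unit circle in $\mathbb R^2$, and put
$$\delta_m=\mathbb E\operatorname{diam}\Phi_1\cdots\Phi_m(\mathbb S).$$

**Lemma 7.** *If $k\ge1$ and $m\ge q_k^4\lambda^{8\Sigma_k}$, then $\delta_m\le C/q_k$.*

*Proof.* We may reverse the order of the folds, since this preserves the law. The image lies in a quadrant, so it suffices to bound its diameter in $\mathbb T$. Write $q=q_k$.

Start the walk (7) at a regular point. By (8) and (c), the weights with $|i|\le2q$ lie between $\lambda^{-4\Sigma_k}$ and $\lambda^{4\Sigma_k}$. Each edge in this range therefore has resistance at most $C\lambda^{4\Sigma_k}$. The expected number of visits to a site $i$ before reaching $\pm2q$ is at most $w_i$ times the effective resistance from $i$ to $\{\pm2q\}$. Summing over $i$, the expected exit time is at most $Cq^2\lambda^{8\Sigma_k}$.

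By the time it exits, the walk has crossed $q$ consecutive $A$-edges. By (b), one of them joins two points within $1/q$ of $0$.

Suppose that at some stopping time the image of $\mathbb T$ lies within distance $\rho\ge2/q$ of a regular point, and follow the walk of that point. The image stays within $\rho$ of the walker. When the edge just described is crossed, the image lies within $3\rho/2$ of $0$ and is folded at $0$. It then lies in an arc of length $3\rho/2$, and hence within $4\rho/5$ of a regular point.

Starting from $\rho=1/2$, at most $C\log(2q)$ such stages give $\rho<2/q$. Their total expected duration is at most $Cq^3\lambda^{8\Sigma_k}$. Markov's inequality now gives
$$\delta_m\le C/q+Cq^3\lambda^{8\Sigma_k}/m\le C/q. \qquad ∎$$

In particular $\delta_m\to0$. For each $i\geq 0$, the nested sets $\Phi_{i+1}\cdots\Phi_{i+m}(\mathbb S)$ therefore shrink almost surely to a point $u_i$. The sequence $(u_i)$ is stationary, $u_{i-1}=\Phi_iu_i$, and $u_i$ is independent of $T_1,\dots,T_i$.

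For $u\in\mathbb S$ define
$$L_n(u)=\sum_{i=1}^n\xi_i(\Phi_{i+1}\cdots\Phi_nu).$$
Iterating (6) gives
$$\|x_n\|\ge\langle x_n,\Phi_1\cdots\Phi_nu\rangle\ge L_n(u)\qquad\text{for every }u\in\mathbb S. \tag{12}$$

### A.2 The deep limit and the upper bounds

**Lemma 8.** *We have $\ell=\mathbb E\xi_1(u_1)>0$ and $v=\ell u_0$. Moreover, for $k\geq 1$,*
$$e_n\le Cq_k^{-1/4}\qquad\text{whenever }n\ge2q_k^5\lambda^{8\Sigma_k}. \tag{13}$$

*Proof.* Put $\ell'=\mathbb E\xi_1(u_1)$ and $\beta=\pi\alpha/2$. If $u=(\cos\theta,\sin\theta)$, then
$$\mathbb E\langle e_1,\Phi_1u\rangle=\tfrac12|\cos\theta|+\tfrac12\cos\beta\,|\cos(\theta-\beta)|\ge\tfrac12\cos\beta\sin\beta .$$
Since $u_1$ has the law of $\Phi_1u_1$, we get $\ell'\ge\frac\tau4\sin\pi\alpha-\sqrt2|\sigma_0|>0$.

Fix $1\le m\le n$. Let $\zeta=\delta_m+m/n$ and $r_j=(\mathbb E\|x_j\|^2)^{1/2}$. The function $\bar\xi(x)=\mathbb E\xi_1(x)$ is Lipschitz and positively homogeneous. By (5) and independence,
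$$r_{j+1}^2\le r_j^2+2\mathbb E\bar\xi(x_j)+C .$$

For $m\le j\le n$ write $x_j=T_1\cdots T_my$, where $y$ is independent of $T_1,\dots,T_m$. By (4), $\|y\|\le Cn$ and $\|x_j-\Phi_1\cdots\Phi_my\|\le Cm$. For every fixed $u\in\mathbb S$, comparison with $u_0$ gives
$$\mathbb E\bar\xi(\Phi_1\cdots\Phi_mu)\le\ell'+C\delta_m .$$
Conditioning on $y$, we find
$$\mathbb E\bar\xi(x_j)\le(\ell'+C\delta_m)\mathbb E\|y\|+Cm\le\ell'r_j+Cn\zeta .$$
The final bound also holds for $j<m$, because then $\|x_j\|\le Cm$.

Thus $r_{j+1}^2\le(r_j+\ell')^2+Cn\zeta$ for $j<n$. Induction gives $r_j\le j\ell'+\sqrt{Cjn\zeta}$.

On the other hand, (12) with $u=u_n$ gives $\mathbb E\langle x_n,u_0\rangle\ge\mathbb EL_n(u_n)=n\ell'$. Therefore
$$\mathbb E\|x_n-n\ell'u_0\|^2\le r_n^2-(n\ell')^2\le Cn^2\sqrt\zeta .$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $v=\ell'u_0$ and $\ell=\ell'$. Taking $m=\lceil q_k^4\lambda^{8\Sigma_k}\rceil$ and using Lemma 7 gives (13). ∎

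*Proof of the upper bound in Theorem 5.* Let $\alpha$ satisfy Lemma 3, and take $k=\lfloor\log n/(\log\log n)^{1+\varepsilon/2}\rfloor$. For large $n$,
$$2q_k^5\lambda^{8\Sigma_k}\le\exp\big(Ck(\log k)^{1+\varepsilon/4}\big)\le n .$$
By (13) and (a), $e_n\le C2^{-k/8}$, which implies the claimed bound. ∎

*Proof of Theorem 6(1).* Under either hypothesis, $2q_{k+1}^5\lambda^{8\Sigma_{k+1}}\le q_k^C$ for large $k$. The largest $k$ allowed in (13) therefore satisfies $q_k\ge n^{1/C}$. ∎

### A.3 The law of the limiting direction

Let $t_i\in\mathbb T$ be the line through $u_i$, and let $\nu$ be its law.

**Lemma 9.** *For every Borel set $E\subset\mathbb T$ and every $j\ge0$,*
$$\nu(E+j\alpha)=\int_E\lambda^{-S_j}\,d\nu . \tag{14}$$
*If $\log q_k=O(k)$, there is $\kappa>0$ such that every arc of length $r$ has measure at most $Cr^\kappa$.*

*Proof.* Let $\nu_A$ and $\nu_B$ be the laws of $t_0$ conditioned on $W_1\in\{I,D\}$ and on $W_1\in\{R,DR\}$, respectively. Then $\nu=\frac12(\nu_A+\nu_B)$, so we may put
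$$\mu=\nu-\nu_A=\nu_B-\nu .$$
The first two folds preserve every $A$-invariant function, and so $A_*\mu=-\mu$. Likewise $B_*\mu=-\mu$. Hence $\mu$ is invariant under the irrational rotation $BA$. Its total mass is zero, so all its Fourier coefficients vanish, and $\nu=\nu_A=\nu_B$.

The identity $\nu=\nu_A$ gives $\nu(-E)=\int_E\lambda^{-s}d\nu$. The identity $\nu=\nu_B$ shows that $\nu$ is $B$-invariant, so $\nu(E+\alpha)=\nu(-E)$. Iteration gives (14).

Let $\omega(r)$ be the supremum of the measures of half-open arcs of length $r$. If $E$ is such an arc of length $\eta_{k+2}$, then $E+q_{k+2}\alpha$ is adjacent to $E$ and disjoint from it. By (14) and (c), it has measure at least $\lambda^{-4}\nu(E)$. Since $2\eta_{k+2}\le\eta_k$,
$$(1+\lambda^{-4})\,\omega(\eta_{k+2})\le\omega(\eta_k).$$
So $\omega(\eta_{2k})\le(1+\lambda^{-4})^{-k}$. The hypothesis and (a) give $\eta_{2k}\ge e^{-Ck}$ for $k\geq 1$, and the claim follows. ∎

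### A.4 Trapping and the lower bounds

Let $\alpha$ satisfy Lemma 3 and let $\lambda>1$. Fix a large $k$, and cut $\mathbb S$ along the lines $t$ with
$$2t\in j\alpha+\mathbb Z\qquad\text{for some }|j|\le2q_k+1 .$$
This gives at most $28q_k$ open arcs. Given $T_1,\dots,T_n$, call one of these arcs *good* if, on that arc, $\Phi_1\cdots\Phi_n$ agrees with a linear isometry and $L_n$ agrees with a linear functional.

**Lemma 10.** *The probability that $u_n$ lies in no good arc is at most $(n+1)\lambda^{8-M_k}$.*

*Proof.* By (9), there are $j\le q_k$ and a closed arc $E$ of length $2/q_k$ on which $S_j\ge M_k-8$. By (14), the arc $J=E+j\alpha$ satisfies $\nu(J)\le\lambda^{8-M_k}$.

Each $t_i$ has law $\nu$. So, outside an event of the stated probability, the trajectory $t_n,t_{n-1},\dots,t_0$ avoids $J$. We may also assume that $t_n$ is regular, since $\nu$ has no atoms.

This trajectory is a path of the walk (7) started at $t_n$. By (b), any $q_k$ consecutive points $z_{2j}$ include a point of $J$. The path cannot jump over these sites, so it stays within $|i|<2q_k$.

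Let $U$ be the arc containing $u_n$. By the choice of the cuts, no map $t\mapsto\pm(t+j\alpha)$ with $|j|\le q_k$ sends a line of $U$ to a crease. Induction along the path now shows that each $\Phi_{i+1}\cdots\Phi_n$ agrees on $U$ with a linear isometry inducing one of these maps. Indeed, once this holds for $i$, the image of $U$ meets no crease. It then lies in one open quadrant for the coordinates given by $W_i$, where both $\Phi_i$ and $\xi_i$ are linear. Hence $U$ is good. ∎

*Proof of the lower bounds in Theorem 5.* Choose
$$k=\Big\lceil\frac{100}{\log\lambda}\cdot\frac{\log n}{\log\log n}\Big\rceil,\qquad r=q_k^{-4/\kappa}.$$
For large $n$, Lemma 3 gives
$$\lambda^{M_k}\ge n^2,\qquad r\ge n^{-C/\log\log n}.$$
By Lemma 10, $u_n$ lies in a good arc with probability $1-o(1)$. Recall that $u_n$ is independent of the first $n$ layers, and that by Lemma 9 it falls in a given arc of length $\rho$ with probability at most $C\rho^\kappa$.

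Let $Y$ be a function of $T_1,\dots,T_n$, and condition on these layers. We have $v=\ell\,\Phi_1\cdots\Phi_nu_n$. Within each good arc, the condition $\|Y-v\|\le r$ confines $u_n$ to a set of diameter at most $2r/\ell$. Hence, uniformly in $Y$,
$$\mathbb P(\|Y-v\|\le r)\le o(1)+Cq_kr^\kappa=o(1).$$
This proves the last assertion of the theorem, and gives $e_n^*\ge r/2$ for large $n$.

It remains to bound $g_n$. Let $u'$ be a copy of $u_n$, independent of everything else. Both $L_n(u_n)$ and $L_n(u')$ have mean $n\ell$, and by (12) their maximum is at most $\|x_n\|$. Therefore
$$ng_n\ge\tfrac12\,\mathbb E|L_n(u_n)-L_n(u')| . \tag{15}$$
Since $|L_n|\le Cn$, the event $L_n(u')\ge n\ell/2$ has probability at least some $c_0>0$ independent of $n$.

Condition on $u'$ and the first $n$ layers, and suppose that this event occurs. On a good arc write $L_n(u)=\langle h,u\rangle$. For large $n$ we have $r\le\ell/4$, so the inequality
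$$|\langle h,u\rangle-L_n(u')|\le nr$$
has no solution $u\in\mathbb S$ unless $\|h\|\ge n\ell/4$. In that case it confines the cosine of the angle between $u$ and $h$ to an interval of length at most $8r/\ell$. Its solutions then lie in two arcs of length at most $C\sqrt r$.

Summing over the good arcs, we obtain
$$\mathbb P\big(|L_n(u_n)-L_n(u')|>nr\big)\ge c_0-o(1)-Cq_kr^{\kappa/2}=c_0-o(1).$$
By (15), $g_n\ge c_0r/4$ for large $n$. Enlarging $C$ absorbs the constant factors. ∎

*Proof of Theorem 6(2).* For $\lambda=1$, (14) shows that $\nu$ is Lebesgue measure. Suppose that $|\alpha-p/q|<1/(32qn)$. Let $Y$ be a function of the first $n$ layers, and let $y\in\mathbb T$ be a line containing $Y$.

We always have $t_0=\pm t_n+j\alpha$ for some $|j|\le n$. So $d(t_0,y)\le1/(32q)$ forces $t_n$ to lie within $1/(16q)$ of the set $\pm y+\frac1q\mathbb Z$. By independence, this has probability at most $1/4$. It follows that
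$$e_n^*\ge\tfrac34\,\ell\sin\frac{\pi}{32q}\ge\frac{\ell}{32q}.$$

Choose $n_q\ge q$ with $\varepsilon_{n_q}\le q^{-2}$. The irrational $\alpha$ for which $|\alpha-p/q|<1/(32qn_q)$ has solutions with arbitrarily large $q$ form a residual set. For each of them, $e_{n_q}^*/\varepsilon_{n_q}$ is unbounded. ∎
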